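# Descent Scheme with a Local Complexity Bound for a Class of Bilevel Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study bilevel problems with a convex quadratic lower level, linear coupling constraints, and a convex upper level objective having a unique minimizer on each polyhedral piece of the feasible set. Given a feasible point and a growth function for the objective, a randomized descent scheme always converges to a strict local minimizer, with an explicit error bound at every iterate. Neither differentiability nor a constraint qualification is needed. Suppose that the objective is $\mu$-strongly convex, the initial gap is $\Delta$, and the feasible part of each ball of radius $\delta$ is covered by at most $\nu$ pieces that can be listed. Then accuracy $\varepsilon\le\delta/2$ costs an expected
$$O\Big(\nu\,\frac{\Delta}{\mu\delta^2}\log(2\nu)+\nu\log\frac{\delta}{\varepsilon}\Big)$$
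convex subproblems, whatever the total number of pieces. The number $\nu$ may be exponential. Under lower level linear independence and for small $\delta$, it is at most $2^m$, where $m$ is the number of lower level variables. The term $\nu\Delta/(\mu\delta^2)$ is shown to be necessary for always-correct methods in an oracle model.

**Keywords** Bilevel programming · Working sets · Local minimizers · Worst-case complexity

**Mathematics Subject Classification** 65K10, 90C26, 90C33, 90C60

## 1 Introduction

In optimistic form, a bilevel programming problem reads
$$(BP)\qquad \min_{x\in\mathbb R^n,\;y\in\mathbb R^m}F(x,y)\quad\text{subject to}\quad G(x,y)\le0,\quad y\in\Psi(x),$$
where $\Psi(x)$ is the solution set of the lower level problem $\min_y\{f(x,y):g(x,y)\le0\}$. The feasible set $IR$ is called the inducible region, and its elements $z=(x,y)$ are called rational points.

Descent methods for $BP$ go back to Savard and Gauvin [18] and to Vicente, Savard and Júdice [20]. For linear complementarity constraints, Fukushima and Tseng [7] and Zhang, Liu and Wang [21] used nearly active constraints to reach B-stationary points. Nurkanović and Leyffer [15] reach such a point, under MPEC-MFCQ, after finitely many branch problems. Hu, Liu, Zeng and Zhang [10] sample branches at random and obtain B-stationarity almost surely for linear and quadratic objectives. Local convergence rates are given in [14].

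Finding a local minimizer is NP-hard already for linear bilevel problems [17]. The linear case is polynomial with one upper level variable and no coupling constraints [19]. It is also polynomial for fixed $m$, with a degree that grows with $m$ [6]. For the methods above, the worst-case bounds known to us for reaching an actual local minimizer depend on the total number of branches. Generic random sampling saves only a square root of that number [2].

We consider the class studied by Khatana and Panda [12]:
$$
(CQBP)\qquad
\begin{aligned}
\min_{x,y}\ \ &F(x,y)\\
\text{subject to}\ \ &p_i^Tx+q_i^Ty\le r_i,\quad i\in\Lambda_p,\\
&y\in\operatorname*{argmin}_y\big\{(c_2+Q_{21}x)^Ty+\tfrac12y^TQ_{22}y:\ l_j^Tx+m_j^Ty\le n_j,\ j\in\Lambda_q\big\},
\end{aligned}
$$
where $\Lambda_k=\{1,\dots,k\}$. Their main result, Theorem 3.5 of [12], states that the stopping point, or each accumulation point, of an active set scheme satisfies a sufficient condition for a strict local minimum. It assumes a strictly convex $F\in C^2$ with a bounded level set, a positive definite $Q_{22}$, lower level linear independence ($LICQ$), and a connected projection of $IR$ onto $x$. It gives no rate.

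The following weaker assumptions are in force throughout this paper.

(a) $Q_{22}$ is symmetric positive semidefinite. Then $IR$ is a union of polyhedral pieces $P_W$, $W\subseteq\Lambda_q$, defined in Section 2.

(b) $F:\mathbb R^{n+m}\to\mathbb R$ is convex and has exactly one minimizer $z_W$ on each nonempty piece.

(c) A rational point $z^0$ is given.

Under (a)–(c) a growth function for $F$ exists. Given one, our scheme converges as a whole sequence to a strict local minimizer, with explicit bounds on the error and on the number of subproblems (Theorem 3.3). Without it, a simpler variant still converges (Remark 3.1).

The bound depends on the number $\nu$ of pieces near a point instead of the total number of pieces. It holds for every instance, the expectation being over the random choices of the scheme only. Under $LICQ$ and for a small enough radius, one can take $\nu=2^w$, where $w\le m$ is the largest number of active constraints with zero multiplier. The stopping test of [12] may examine that many working sets at a single point. For strongly convex $F$, the main term of the bound is optimal up to a factor $\log\nu$ in the oracle model of Theorem 4.1.

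Several ingredients come from earlier work. Random choice among nearly active pieces is used in [16, 10]. Bounding a local search by its squared displacements is familiar from $k$-means [9, 3], and testing a random iterate is a device from [8]. The new step is Lemma 3.3: if descent can leave a ball, then the *sum* of the improvements offered by the nearby pieces is large, even when each of them is small.

Section 2 collects preliminaries. Section 3 presents the scheme and its analysis, and Section 4 gives the lower bounds.

## 2 Preliminaries

Write $\sigma_j(z)=n_j-l_j^Tx-m_j^Ty$. For a working set $W\subseteq\Lambda_q$, the *piece* $P_W$ consists of the points $z$ that satisfy the upper level constraints and
$$\sigma_j(z)\ge0\ \ (j\in\Lambda_q),\qquad \sigma_j(z)=0\ \ (j\in W),\qquad c_2+Q_{21}x+Q_{22}y+\sum_{j\in W}\lambda_jm_j=0$$
for some $\lambda_j\ge0$, $j\in W$. Each piece is a projection of a polyhedron, hence a closed polyhedron. The lower level is convex with linear constraints, so its KKT conditions are necessary and sufficient. Thus $IR=\bigcup_WP_W$, and every rational point lies in the piece of its own active set.

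**Definition 2.1** *A rational point $z^*$ is a strict local minimizer if $F(z)>F(z^*)$ for all rational $z\ne z^*$ near $z^*$.*

If $Q_{22}$ is positive definite, then $\Psi$ is single-valued and continuous on its domain. This definition then agrees with the one based on neighborhoods of $x^*$ used in [12].

**Definition 2.2** *A growth function is a convex $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$, $\varphi(t)>0$ for $t>0$, and*
$$F(z)\ge F(z_W)+\varphi(\|z-z_W\|)\qquad\text{for all }W\text{ and all }z\in P_W.\tag{1}$$

Such a function is continuous, strictly increasing and unbounded. If $F$ is $\mu$-strongly convex, then $\varphi(t)=\mu t^2/2$ is a growth function.

**Lemma 2.1** *A growth function exists.*

*Proof* For $t>0$, let $k(t)$ be the infimum of $(F(z)-F(z_W))/\|z-z_W\|$ over all $W$ and all $z\in P_W$ with $\|z-z_W\|\ge t$. The function $k$ is nondecreasing. By convexity it suffices to consider $\|z-z_W\|=t$, so compactness and (b) give $k(t)>0$. Hence $\varphi(t)=\int_0^t\min\{1,k(s)\}\,ds$ is convex, is positive for $t>0$, and satisfies $\varphi(t)\le tk(t)$. □

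**Notations.** Norms are Euclidean, $B(z,\delta)$ is a closed ball, $t_+=\max\{t,0\}$, and $H_\nu=\sum_{k=1}^\nu1/k$. Put
$$\mathcal L=\{z\in IR:F(z)\le F(z^0)\},\qquad \Delta=F(z^0)-\min_{IR}F.$$
By (1), $\mathcal L$ is compact. For $\mu$-strongly convex $F$ and a radius $\delta$, put $R=\Delta/(\mu\delta^2)$.

## 3 Methodology

The scheme has three parts.

- It minimizes $F$ over randomly chosen nearby pieces and keeps every improvement.
- It periodically tests whether a local minimizer must lie nearby.
- After a successful test, it refines a shrinking family of pieces.

Fix $\delta>0$. For each $z\in\mathcal L$, the scheme uses a *list* $\mathcal W(z)$ of at most $\nu$ working sets such that
$$IR\cap B(z,\delta)\subseteq\bigcup_{W\in\mathcal W(z)}P_W.\tag{2}$$
Such lists are constructed in Section 3.2.

A *subproblem* is one call of a deterministic routine $S(W,z,e)$, with starting point $z$ and accuracy $e\ge0$. The routine either reports $P_W=\emptyset$, in which case $W$ is ignored, or returns $a\in P_W$ with
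$$F(a)\le F(z_W)+\varphi(e),\qquad\text{and}\qquad F(a)\le F(z)\ \text{ if }z\in P_W.\tag{3}$$
By (1), $\|a-z_W\|\le e$.

**Theorem 3.1** (Sufficient optimality condition) *Let $\bar z\in\mathcal L$, and let $z^*$ be rational with $\|z^*-\bar z\|<\delta$. If $z^*$ minimizes $F$ on every piece of $\mathcal W(\bar z)$ that contains it, then $z^*$ is a strict local minimizer.*

*Proof* By (2), the listed pieces cover $IR$ near $z^*$. They are closed and finitely many, so those containing $z^*$ already do so. On each of these, $z_W=z^*$ by (b), and (1) applies. □

Call a nonempty family $\mathcal A\subseteq\mathcal W(\bar z)$ of nonempty pieces a *trap* if every $W\in\mathcal A$ has the following two properties:

- $\|z_W-\bar z\|<\delta$;
- each $W'\in\mathcal W(\bar z)$ with $z_W\in P_{W'}$ belongs to $\mathcal A$.

If $W$ has the least value $F(z_W)$ in a trap, then $z_W$ is a strict local minimizer by Theorem 3.1.

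### 3.1 General Outline of the Method

Define
$$\gamma=\min\Big\{\sum_{k=1}^\nu k\,\varphi(t_k):\ t_k\ge0,\ \sum_{k=1}^\nu t_k=\frac\delta2\Big\}>0,\tag{4}$$
and choose accuracies $e_j\ge 0$ with
$$8\nu e_0\le\delta,\qquad \nu^2\varphi(e_0)\le\gamma/2,\qquad e_j\le2^{-j}e_0.\tag{5}$$
Positive accuracies can always be chosen. For $\varphi(t)=\mu t^2/2$, the Cauchy–Schwarz inequality gives
$$\gamma=\frac{\mu\delta^2}{8H_\nu},\tag{6}$$
and $e_0=\delta/(8\nu\sqrt{H_\nu})$ is admissible.

The test uses the total improvement available at $z$,
$$\Gamma(z)=\sum_{W\in\mathcal W(z)}\big(F(z)-F(S(W,z,e_0))\big)_+ .$$
A small value of $\Gamma$ will yield a trap. A large value makes a random subproblem productive on average.

### 3.2 Construction of the Lists

For a rational point $z$, let
$$I_\delta(z)=\{j:\sigma_j(z)\le\delta\|(l_j,m_j)\|\},$$
and let $M_I$ have the columns $m_j$, $j\in I=I_\delta(z)$. If these columns are independent, define the affine map
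$$\lambda^I(x',y')=-(M_I^TM_I)^{-1}M_I^T(c_2+Q_{21}x'+Q_{22}y')$$
and put $J_\delta(z)=\{j\in I:\lambda_j^I(z)>\delta\|\nabla\lambda^I_j\|\}$. Otherwise put $J_\delta(z)=\emptyset$.

**Lemma 3.1** *Let $w(\delta)=\max_{z\in\mathcal L}|I_\delta(z)\setminus J_\delta(z)|$.*

*(i) The lists $\mathcal W(z)=\{W:J_\delta(z)\subseteq W\subseteq I_\delta(z)\}$ satisfy (2), with $\nu=2^{w(\delta)}$.*

*(ii) Suppose that $LICQ$ holds on $\mathcal L$. Let $w_0\le m$ be the largest number of active constraints with zero multiplier at a point of $\mathcal L$. Then $w(\delta)\le w_0$ for all sufficiently small $\delta$.*

*Proof* (i) Let $z'\in IR\cap B(z,\delta)$ have active set $W$. Then $z'\in P_W$ and $W\subseteq I=I_\delta(z)$. If $M_I$ has independent columns, then the multiplier at $z'$ is $\lambda^I(z')$, extended by zeros. It is positive on $J_\delta(z)$, so $J_\delta(z)\subseteq W$.

(ii) Suppose not. Then there are $\delta_k\to0$ and $z_k\to z$ in $\mathcal L$ for which $I=I_{\delta_k}(z_k)$ and $J=J_{\delta_k}(z_k)$ are constant and $|I\setminus J|>w_0$. All constraints in $I$ are active at $z$, so $M_I$ has independent columns. The multipliers $\lambda^I(z_k)$ converge to the multiplier at $z$, and their components in $I\setminus J$ tend to zero. This contradicts the definition of $w_0$. □

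### 3.3 Determination of a Trap

The points $z_W$ are known only approximately, so the condition $z_W\in P_{W'}$ cannot be checked. We use a consequence of it instead. At accuracy $e$, write $a\to b$ if
$$F(b)\le F(a)-\varphi\big((\|a-b\|-2e)_+\big)+\varphi(e).$$

Let points $a_W$ satisfying (3) at accuracy $e$ be given for a family of at most $\nu$ working sets. Call $W$ *reachable from $z$* if there is a path
$$z=a_0\to a_1\to\dots\to a_b,\qquad a_i=a_{W_i},\quad W_b=W,\quad b\ge1.$$
The $W_i$ may be taken distinct, so $b\le\nu$. With $t_k=(\|a_k-a_{k-1}\|-2e)_+$, such a path satisfies
$$F(z)-F(a_i)\ge\sum_{k=1}^i\varphi(t_k)-i\varphi(e)\quad(1\le i\le b),\qquad \|z_W-z\|\le\sum_{k=1}^bt_k+(2\nu+1)e.\tag{7}$$
Reachability is decided by $O(\nu^2)$ comparisons and requires no subproblem.

**Lemma 3.2** *If $z\in P_{W'}$, then $z\to a_{W'}$. If $z_W\in P_{W'}$, then $a_W\to a_{W'}$.*

*Proof* Let $(a,u)$ be $(z,z)$ or $(a_W,z_W)$, respectively. In both cases $u\in P_{W'}$, $F(a)\ge F(u)$ and $\|a-u\|\le e$. Hence $\|u-z_{W'}\|\ge\|a-a_{W'}\|-2e$. By (1) and (3),
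$$F(a)\ge F(z_{W'})+\varphi(\|u-z_{W'}\|)\ge F(a_{W'})-\varphi(e)+\varphi\big((\|a-a_{W'}\|-2e)_+\big).\qquad\square$$

**Lemma 3.3** *Let $\bar z\in\mathcal L$ and $a_W=S(W,\bar z,e_0)$ for $W\in\mathcal W(\bar z)$. If $\Gamma(\bar z)\le\gamma/2$, then every path from $\bar z$ through distinct working sets has $\sum_kt_k\le\delta/2$. Moreover, the working sets reachable from $\bar z$ form a trap.*

*Proof* Add the first inequality of (7) over $i=1,\dots,b$. Since the $W_i$ are distinct,
$$\Gamma(\bar z)\ge\sum_{i=1}^b\big(F(\bar z)-F(a_i)\big)\ge\sum_{k=1}^b(b-k+1)\varphi(t_k)-\nu^2\varphi(e_0).$$
Suppose that $\sum_kt_k>\delta/2$. Reversing the order of the $t_k$, padding with zeros and scaling down shows that the last sum exceeds $\gamma$. Then (5) gives $\Gamma(\bar z)>\gamma/2$, a contradiction.

By (7) and (5), every reachable $W$ therefore satisfies $\|z_W-\bar z\|\le\delta/2+3\delta/8<\delta$. The point $\bar z$ lies in a listed piece, so the first part of Lemma 3.2 shows that some $W$ is reachable. Its second part gives the second property of a trap. □

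The scheme can now be stated.

**Algorithm 1: Descent scheme for $CQBP$**

**Step 0.** Choose $\gamma$ and $e_j$ by (4) and (5). Set $z=z^0$.

**Step 1** (Sampling). Set $u_1=z$. For $t=1,\dots,\nu$, draw $i$ uniformly from $\{1,\dots,\nu\}$. If $\mathcal W(u_t)$ has an $i$-th entry $W$, and $S(W,u_t,e_0)$ returns a point $a$ with $F(a)<F(u_t)$, set $u_{t+1}=a$. Otherwise set $u_{t+1}=u_t$.

**Step 2** (Test). Draw $\tau$ uniformly from $\{1,\dots,\nu\}$ and set $\bar z=u_\tau$. Compute $a_W=S(W,\bar z,e_0)$ for all $W\in\mathcal W(\bar z)$.

- If $\Gamma(\bar z)>\gamma/2$, the test fails. Let $z$ be a point of least value among $u_{\nu+1}$ and the $a_W$, and go to Step 1.
- Otherwise, let $\mathcal A_0$ consist of the working sets reachable from $\bar z$ at accuracy $e_0$, and go to Step 3.

**Step 3** (Refinement). For $j=1,2,\dots$, do the following.

- Replace $a_W$ by $S(W,a_W,e_j)$ for each $W\in\mathcal A_{j-1}$.
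- Let $z^j$ be one of these points with least value.
- Let $\mathcal A_j$ consist of the $W\in\mathcal A_{j-1}$ reachable from $z^j$ through these points at accuracy $e_j$.

All random draws are independent. One pass through Steps 1 and 2 is called a *round*, and it uses at most $2\nu$ subproblems.

**Theorem 3.2** *The number $N_f$ of failed tests satisfies $\mathbb E N_f\le2\Delta/\gamma$. For every outcome of the draws, $N_f\le2\nu\Delta/\gamma$.*

*Proof* After a failed test, some $a_W$ satisfies
$$F(a_W)<F(\bar z)-\frac{\gamma}{2\nu}\le F(u_1)-\frac\gamma{2\nu}.$$
This proves the second bound.

For the first, condition on the history before a round. Given the draws up to $u_t$, the expected value of $F(u_t)-F(u_{t+1})$ is $\Gamma(u_t)/\nu$. Since $\tau$ is independent of the $u_t$,
$$\mathbb E\big[F(u_1)-F(u_{\nu+1})\big]=\frac1\nu\sum_{t=1}^\nu\mathbb E\,\Gamma(u_t)=\mathbb E\,\Gamma(\bar z)\ge\frac\gamma2\,\mathbb P(\text{the test fails}).$$
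Each round starts at a value no larger than $F(u_{\nu+1})$ of the preceding round. Hence the decreases $F(u_1)-F(u_{\nu+1})$ add up to at most $\Delta$. Summing over the rounds gives $(\gamma/2)\,\mathbb EN_f\le\Delta$. □

**Theorem 3.3** *Assume (a)–(c). Run Algorithm 1 with a growth function $\varphi$, lists of length at most $\nu$ satisfying (2), and parameters satisfying (4) and (5).*

*(i) For every outcome of the draws, the points $z^j$ are rational and $F(z^0)\ge F(z^1)\ge\cdots$. They converge to a strict local minimizer $z^*$, and*
$$\|z^j-z^*\|\le4\nu e_j\le2^{-j-1}\delta\qquad(j\ge1).$$

*(ii) The number of subproblems used to compute $z^j$ is at most $\nu(j+2+4\Delta/\gamma)$ in expectation. It never exceeds $\nu(j+2+4\nu\Delta/\gamma)$.*

*(iii) If $F$ is $\mu$-strongly convex and $\varphi(t)=\mu t^2/2$, the expected number is at most*
$$\nu\Big(j+2+32H_\nu\frac{\Delta}{\mu\delta^2}\Big).$$

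*Proof* By Theorem 3.2, Step 3 is reached. By Lemma 3.3, $\mathcal A_0$ is a trap.

Suppose that $\mathcal A_{j-1}$ is a trap. Since $z^j\to z^j$, the family $\mathcal A_j$ contains the working set of $z^j$. Let $W\in\mathcal A_j$, and let $z_W\in P_{W'}$ with $W'\in\mathcal W(\bar z)$. Then $W'\in\mathcal A_{j-1}$, and $a_W\to a_{W'}$ by Lemma 3.2. Thus $W'\in\mathcal A_j$, and $\mathcal A_j$ is a trap.

Now take $W\in\mathcal A_j$ and a path of length $b\le\nu$ from $z^j$ to $a_W$. Since $F(a_W)\ge F(z^j)$, the first inequality of (7) gives $\sum_k\varphi(t_k)\le b\varphi(e_j)$. Jensen's inequality and the strict monotonicity of $\varphi$ give $\sum_kt_k\le be_j$. The second inequality of (7) then yields
$$\|z_W-z^j\|\le(3\nu+1)e_j\le4\nu e_j\qquad(W\in\mathcal A_j).\tag{8}$$

The traps $\mathcal A_j$ are finite and nested, so they eventually equal a trap $\mathcal A_\infty$. Let $z^*=z_W$ for a $W$ of least value in $\mathcal A_\infty$. By Theorem 3.1, $z^*$ is a strict local minimizer. This $W$ belongs to every $\mathcal A_j$, so (8) and (5) give the error bound.

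It remains to check monotonicity. By Lemma 3.2, some piece of $\mathcal A_0$ contains $\bar z$. Thus (3) gives $F(z^1)\le F(\bar z)\le F(z^0)$. The working set of $z^j$ stays in $\mathcal A_j$, so (3) also gives $F(z^{j+1})\le F(z^j)$. This proves (i).

At most $2\nu(1+N_f)+\nu j$ subproblems are used. Hence (ii) follows from Theorem 3.2, and (iii) follows from (6). □

For smooth $F$, the subproblems reduce to convex quadratic programs (QPs).

**Corollary 3.1** *Let $F$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and put $\kappa=L/\mu$. Let $D$ be a known bound on $\|z-z_W\|$ for $z\in\mathcal L$ and nonempty pieces in $\mathcal W(z)$. Take $e_0>0$.*

*(i) Steps 1 and 2 can be carried out with an expected*
$$O\big(\nu(1+RH_\nu)\sqrt\kappa\,\log(2+\kappa D/e_0)\big)$$
*convex QPs and gradient evaluations. With $e_j=2^{-j}e_0$, each $z^j$ costs $O(\nu\sqrt\kappa)$ more.*

*(ii) Suppose also that $\nabla^2F$ is $M$-Lipschitz and $4Me_0\le\mu$. With $e_j=2^{1-2^j}e_0$, each $z^j$ costs at most $\nu$ convex QPs, and $\|z^j-z^*\|\le2^{-2^j}\delta$.*

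*Proof* (i) Projection onto $P_W$ is a convex QP. One projected gradient step of length $1/L$ from $z$ gives $u\in P_W$ with $F(u)-F(z_W)\le\frac L2\|z-z_W\|^2$ [4, Theorem 10.16]. From any point of $P_W$, $t$ accelerated projected gradient steps multiply this gap by at most $2(1-\kappa^{-1/2})^t$ [4, Theorem 10.42]. This gives the cost of a subproblem in Steps 1 and 2. In Step 3, the bound on the gap has to fall by a factor of only 4. The second condition in (3) is met by keeping the starting point whenever it lies in $P_W$ and is better.

(ii) Let $a\in P_W$ satisfy $\|a-z_W\|\le e\le e_0$. Let $a^+$ minimize over $P_W$ the second order Taylor model $T$ of $F$ at $a$. Adding the optimality conditions for $a^+$ and $z_W$ gives
$$\mu\|a^+-z_W\|\le\|\nabla F(z_W)-\nabla T(z_W)\|\le Me^2/2 .$$
Hence $\|a^+-a\|\le2e$, and $r=\nabla F(a^+)-\nabla T(a^+)$ satisfies $\|r\|\le2Me^2$. Strong convexity and $\nabla T(a^+)^T(z_W-a^+)\ge0$ now give
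$$F(a^+)-F(z_W)\le\frac{\|r\|^2}{2\mu}\le\varphi\Big(\frac{2Me^2}\mu\Big)\le\varphi\Big(\frac{e^2}{2e_0}\Big).$$
Since $e_j=e_{j-1}^2/(2e_0)$, one such step suffices for each piece. The error bound follows from Theorem 3.3(i). □

**Corollary 3.2** *Assume (a)–(c), lists as in (2), and exactly solved subproblems. Then a variant of Algorithm 1, which does not use $\varphi$, stops at an exact strict local minimizer after an expected number of at most $2\nu(1+2\Delta/\gamma)$ subproblems.*

*Suppose in addition that $F$ is a $\mu$-strongly convex quadratic, the data are rational, and the lists of Lemma 3.1 are used with a known bound $w\ge w(\delta)$. Then the expected running time is $2^w(1+R)$ times a polynomial in the input length.*

*Proof* Replace the test in Step 2 as follows. Start with $a=\bar z$, and pass once through $\mathcal W(\bar z)$ in order of nonincreasing $F(z_W)$. Whenever $a\in P_W$, replace $a$ by $z_W$. At least one replacement occurs, since $\bar z$ lies in a listed piece. If the final point $a$ is within $\delta/2$ of $\bar z$, stop and return it. Otherwise the test fails.

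No piece after the last replacement contains the final point $a$. Every other listed piece has minimum at least $F(a)$. So Theorem 3.1 applies to a returned point.

The replacements form a path at accuracy $0$. By Lemma 3.3 with $e_0=0$, failure therefore implies $\Gamma(\bar z)>\gamma/2$. This is the only property of the test used in Theorem 3.2.

In the quadratic case, each $z_W$ has polynomial size and is computable in polynomial time [13]. Membership in $P_W$ is a linear program. Sorting and the factor $H_\nu$ contribute only polynomial factors, since we may assume $w\le q$. □

**Remark 3.1**

1. *Convergence without a known growth function.* Choose $\eta_j\downarrow0$ and a piece $P_W$ containing $z^0$. At step $j$, compute an $\eta_j$-optimal point $a$ of $P_W$ that is no worse than the current point. Then compute $\eta_j$-optimal points of the pieces in $\mathcal W(a)$. Switch to one of them if its value is below $F(a)-\eta_j$.

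   Each switch strictly lowers $F(z_W)$, so $W$ is eventually constant. The iterates then tend to $z_W$ by Lemma 2.1. Some list occurs infinitely often, and none of its pieces can have a smaller minimum. By Theorem 3.1, $z_W$ is a strict local minimizer. No complexity bound is claimed for this variant.

2. *An explicit radius.* Let the lower level constraints have integer data and satisfy $LICQ$ at every $(x,y)$ that satisfies them. Let $\Theta\ge1$ bound the absolute subdeterminants of the matrix with rows $(l_j^T,m_j^T)$, and let $A\ge1$ bound its row norms. Then $\delta=1/((m+2)\Theta A)$ gives $|I_\delta(z)|\le m$.

   Indeed, otherwise some $m+1$ slacks have a sum below $1/\Theta$. By Cramer's rule, the minimum of this sum over the lower level constraints is either $0$ or at least $1/\Theta$. So it is $0$, which contradicts $LICQ$.

   For strongly convex quadratic $F$, the expected time in Corollary 3.2 is thus $2^m$ times a polynomial in the input length, $\Theta$ and $\Delta/\mu$. The degree does not depend on $m$, whereas enumeration may involve $\sum_{i\le m}\binom qi$ working sets.

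## 4 Computational Limits

The two examples below satisfy all the hypotheses of [12]. The first adapts the chain construction of [5], and it shows that the product $\nu R$ cannot be avoided.

**Example 4.1** Take integers $h\ge2$ and $K\ge1$, and a complete binary tree of depth $K$. Each edge $\alpha$ has an upper level variable $x_\alpha\in[0,1]$. Let $\alpha'$ be its sibling and $\alpha^-$ its predecessor, with $x_{\alpha^-}=1$ for the edges at the root. The lower level is
$$\min_y\ \frac12\sum_\alpha(y_\alpha-x_\alpha)^2+\frac12\sum_\alpha\sum_{i=1}^{h-1}\Big(y_{\alpha i}-\frac{x_\alpha-i/h}{h}\Big)^2$$
$$\text{subject to}\quad y_\alpha\le x_{\alpha'}+1-x_{\alpha^-},\qquad y_{\alpha i}\ge0,$$
and the coupling constraints are $y_\alpha=0$. Here $Q_{22}=I$ and $LICQ$ holds. The lower level solution is
$$y_\alpha=\min\{x_\alpha,\ x_{\alpha'}+1-x_{\alpha^-}\},\qquad y_{\alpha i}=(x_\alpha-i/h)_+/h .$$
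Thus $x_\alpha>0$ forces $x_{\alpha'}=0$ and $x_{\alpha^-}=1$. The feasible $x$ therefore form a copy of the tree with orthonormal edges.

Fix bounded smooth functions $\psi,\chi$ on $\mathbb R$ with bounded first and second derivatives. Require $\psi=0$ on $(-\infty,\frac12]$, $\psi(1)=1$, and $\chi(t)=t$ on $[0,1]$. For a path $\pi=(\pi_1,\dots,\pi_K)$ from the root to a leaf, put $x_{\pi_0}=1$ and
$$F_\pi(z)=\|z\|^2-2\sum_{\alpha,i}y_{\alpha i}-\frac5h\sum_{k=1}^K\psi(x_{\pi_{k-1}})\chi(x_{\pi_k}).$$
The initial point is the root, $z^0=0$.

A *query* returns either the value and all derivatives of $F$ at a chosen rational point, or the exact minimizer and minimum of $F$ on a chosen piece.

**Theorem 4.1** *There is an absolute constant $h_0$ such that the following holds for all $h\ge h_0$ and $K\ge1$. The problems of Example 4.1 satisfy $I\preceq\nabla^2F_\pi\preceq3I$ and $\Delta\le5K/h$. They admit lists with $\delta=1/3$ and $\nu=3h$.*

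*Consider any randomized method that knows the constraints, accesses $F_\pi$ only by queries, and always returns a point within $1/2$ of a local minimizer. For some $\pi$, its expected number of queries is at least*
$$K/2\ \ge\ \nu R/270,\qquad\text{where }\mu=1 .$$

*Proof* The Hessian of the last sum in $F_\pi$ is tridiagonal, with entries bounded independently of $K$. This gives the Hessian bounds for $h\ge h_0$.

Move along an edge $\alpha$, away from the root, with $t=x_\alpha\in(i/h,(i+1)/h)$. The first two terms of $F_\pi$ have slope
$$2\Big(t-\frac ih\Big)+\frac2{h^2}\sum_{l=1}^i\Big(t-\frac lh\Big)\ \in\ \Big(0,\frac4h\Big).$$
The last term has slope $-5/h$ on the edges of $\pi$ and slope $0$ on all other edges. So $F_\pi$ strictly decreases along $\pi$ and strictly increases along every other edge. Its only local minimizer is the leaf of $\pi$, and $\Delta\le5K/h$.

Edges without a common vertex are at distance at least 1. A ball of radius $1/3$ therefore meets at most three edges. The active set is constant on each of the $h$ open intervals of an edge. Since pieces are closed, $h$ of them cover the edge. This gives lists with $\nu=3h$, and $R\le45K/h=135K/\nu$.

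A piece is convex, so it lies over a single edge. Hence every query concerns points on some path $\pi'$ from the root to a leaf. Let $l$ be the number of initial edges shared by $\pi'$ and $\pi$. If $l=K$, then $\pi$ is determined. Otherwise $l$ determines $\pi_1,\dots,\pi_{l+1}$, and the terms of $F_\pi$ with $k\ge l+2$ vanish near $\pi'$. So it suffices to consider an oracle that returns $l$.

Let $\pi$ be uniformly random. Beyond the part of $\pi$ already known, a query guesses successive turns until its first wrong guess. Each guess reveals that turn and is wrong with conditional probability $1/2$. Distinct leaves are at distance at least $\sqrt2$, so all $K$ turns must be revealed. The expected number of wrong guesses is thus $K/2$, and each query accounts for at most one. □

The method of Corollary 3.2 uses only such queries, and it needs at most $O(\nu(1+RH_\nu))$ of them in expectation. When $R\ge1$ and $\nu$ is large, it is therefore optimal in this model up to a factor $O(\log\nu)$.

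The second example concerns running time, with no restriction on the method. It is a homogenization of the kind used in [1, 17].

**Example 4.2** Take a CNF formula in $w$ variables. The upper level variables are $t$ and $x_1,\dots,x_w$, with $0\le x_j\le t$. Represent the two literals of variable $j$ by $x_j$ and $t-x_j$, and require the literals of each clause to sum to at least $t$. The lower level minimizes $\frac12\|y-x\|^2$ subject to $y_j\le t-x_j$. The coupling constraints $y=0$ then force $x_j\in\{0,t\}$. Let $F=\frac12\|z\|^2-t$.

Here $m=q=w$, and $z^0=0$ is rational. With $\mu=\delta=1$ we have $R\le1/2$.

If the formula is unsatisfiable, then $IR=\{0\}$. Otherwise $IR$ is a union of rays along which $F$ initially decreases, so every local minimizer has $t>0$. Finding a local minimizer thus decides satisfiability. Unless the randomized form of the strong exponential time hypothesis [11] fails, the factor $2^w$ in Corollary 3.2 cannot be replaced by $(2-c)^w$ for any $c>0$.

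## 5 Conclusion

The convergence theorem of [12] has been extended to nonsmooth convex objectives with unique minimizers on the pieces, and to degenerate, merely convex lower levels. Given a growth function, the whole sequence converges, with explicit error and complexity bounds. For strongly convex objectives, locating a strict local minimizer costs $O(1+R\log(2\nu))$ times as much, in expectation, as examining one full list.

The bound is not polynomial in general, since $\nu$ can be exponential and a suitable $\delta$ can be very small. Whether the factor $\log\nu$ is necessary remains open. No numerical experiments have been carried out.
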